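# The Order at Which Lift-and-Project Relaxations Solve the Random Multidimensional Assignment Problem with Many Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many assignments a relaxation of the axial Multidimensional Assignment Problem (MAP) must consider jointly in order to solve a random instance. The number $n\ge3$ of elements per dimension is fixed, and the number $d$ of dimensions tends to infinity. The costs are independent and nonnegative, with a common continuous distribution function that is asymptotically linear at the origin, as for uniform or exponential costs. We prove that the Sherali–Adams relaxation with variables for sets of at most $k$ assignments is exact with high probability if $k\ge n+1-\lfloor n!^{1/n}\rfloor$. For every smaller $k$ its value is $(n-k+1)^{-d+o(d)}$, which is exponentially smaller than the optimum. Both statements persist when semidefinite constraints of Lovász–Schrijver type are added. They also hold for plain branching to depth $k-1$ with linear programming bounds.

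**Keywords:** multidimensional assignment problem, random assignment problem, Sherali–Adams hierarchy, index tree, integrality gap

## 1 Introduction

The axial Multidimensional Assignment Problem (MAP), introduced by Pierskalla [15], asks for a cheapest partition of $d$ sets of $n$ elements each into $n$ transversal tuples. Writing $[n]=\{1,\dots,n\}$ and $u=(u(1),\dots,u(d))\in[n]^d$, it takes the form

$$z^*=\min\Big\{\sum_u c_ux_u\ :\ \sum_{u:\,u(j)=a}x_u=1\ \ (j\in[d],\ a\in[n]),\quad x_u\in\{0,1\}\Big\}.\tag{1}$$

We assume throughout that the costs $c_u$ are iid and nonnegative, with a continuous c.d.f. $F$ such that

$$\lim_{x\to0+}F(x)/x\in(0,\infty).\tag{2}$$

Most work on the random MAP concerns the size of $z^*$. For fixed $d$ and large $n$, Martin, Mézard and Rivoire [13] studied it by the cavity method. Frieze and Sorkin [6] determined its order up to a logarithm, and Frankston, Kahn, Narayanan and Park [5] showed that the order is $n^{2-d}$.

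Krokhmal, Grundel and Pardalos [10] also considered fixed $n$ and $d\to\infty$. They grouped the assignments $u$, called *nodes*, into $n$ *levels* according to $u(1)$. Their lower bound takes the cheapest node of each level. Their upper estimate takes the $\alpha$-th cheapest, where $\alpha=\lceil(n/\nu)^{d-1}\rceil$ and

$$\nu=n!^{1/n}.$$

In their experiments, which used branch-and-bound on the index tree, the lower bound was the looser of the two for large $d$. That bound examines one level at a time. How many levels must a relaxation examine at once to close the gap?

The hierarchies of Sherali and Adams [16] and of Lovász and Schrijver [11] make this question precise. Chan and Lau [2] obtained worst-case Sherali–Adams gaps for hypergraph matching. Feige and Krauthgamer [4] determined, up to a constant factor, the number of Lovász–Schrijver rounds needed for stable sets in a random graph. Lower bounds are also known for random constraint satisfaction [9, 14] and for cliques in random graphs [3]. We know of no such result for the random MAP.

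This paper determines the critical order exactly, for every fixed $n\ge3$ and $d\to\infty$. It equals

$$k_n=n+1-\lfloor\nu\rfloor,$$

which is asymptotic to $(1-1/e)n$. For $k\ge k_n$, the Sherali–Adams relaxation of order $k$ returns the optimal assignment with high probability. For $k<k_n$, it underestimates $z^*$ by the factor

$$\Big(\frac{n-k+1}{\nu}\Big)^{d+o(d)}.$$

Up to $e^{o(d)}$, this factor is the expected number of the $\alpha$ cheapest nodes of a level that remain available once $k-1$ other assignments are fixed. The same threshold and the same factor apply to a semidefinite strengthening, and to the much simpler bound obtained by branching on $k-1$ levels. On the exponential scale, therefore, lifting gains nothing over branching.

The main difficulty is to construct an exactly feasible lifted solution on a sparse random set of nodes that contains no feasible solution of (1). We do this by repeatedly correcting a uniform weighting. Joos and Smith [8], building on work of Mahabaduge and Simkin, used this general strategy for fractional clique decompositions of random hypergraphs; see also Tran [17]. In our setting each partial solution carries a growing number of constraints, and only the individual nodes are independent. The correction operators are constructed here from the product structure of the MAP.

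Section 2 defines the relaxations and collects three lemmata. Section 3 proves matching lower and upper bounds on their values. Section 4 treats expected values and tabulates the critical order.

## 2 Relaxations of the MAP and related lemmata

A *partial solution* is a set $T$ of nodes that differ pairwise in every index, and $c(T)$ is its cost. Let $\mathcal N(T)$ be the set of nodes that differ in every index from all nodes of $T$. It is a copy of $[n-|T|]^d$. A *fractional completion* of $T$ is a vector $w\ge0$ supported on $\mathcal N(T)$ such that $\mathbf 1_T+w$ satisfies the equations in (1).

Fix an order $k\in[n]$, and always write

$$m=n-k+1.$$

The *branching bound* $b_k$ is the minimum cost of $\mathbf 1_T+w$, where $T$ has one node in each of the levels $1,\dots,k-1$ and $w$ is a fractional completion of $T$. It results from expanding the index tree to depth $k-1$ and solving a linear program at every leaf.

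The *Sherali–Adams relaxation of order $k$* has a variable $y_T$ for each set of at most $k$ nodes, with $y_T=0$ unless $T$ is a partial solution. Its value $\ell_k$ is the minimum of $\sum_uc_uy_{\{u\}}$ subject to

$$y\ge0,\qquad y_\emptyset=1,\qquad\sum_{u:\,u(j)=a}y_{T\cup\{u\}}=y_T\quad(|T|\le k-1,\ j\in[d],\ a\in[n]).\tag{3}$$

This is the outcome of $k-1$ rounds of the procedure in [16]. Multipliers $1-x_u$ add nothing, because $1-x_u$ is the sum of the other variables of the same level.

Finally, $\ell_k^+$ denotes the value after adding the constraints of Lovász–Schrijver type

$$Y_T=\big(y_{T\cup\{u,v\}}\big)_{u,v\in\mathcal N(T)}\succeq0\quad\text{for all partial solutions with }|T|\le k-2.\tag{4}$$

**Lemma 1** *If $y$ satisfies* (3)*, then $(y_{\{u\}})_u$ is a convex combination of the vectors $\mathbf 1_T+w$ that define $b_k$. Consequently, $b_k\le\ell_k\le\ell_k^+\le z^*$.*

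**Proof:** Apply (3) with $j=1$ and $a=1,\dots,k-1$ in turn, starting from $\emptyset$ and from $\{u\}$. This gives $\sum_Ty_T=1$ and $\sum_Ty_{T\cup\{u\}}=y_{\{u\}}$, where $T$ runs over the partial solutions on the first $k-1$ levels. If $y_T>0$, the numbers $y_{T\cup\{u\}}/y_T$, $u\in\mathcal N(T)$, form a fractional completion of $T$. This proves the first claim. For the last inequality, note that $y_T=\mathbf 1[T\subseteq M]$ satisfies (3) and (4) for every feasible solution $M$. ■

From now on $n\ge3$ is fixed and $d\to\infty$. Constants may depend on every parameter except $d$, and $\gamma$ denotes a positive constant. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(e^{-Cd})$ for every $C$. For a random variable $V$, the notation $V=\sigma^{-d+o(d)}$ means that $d^{-1}\ln V\to-\ln\sigma$ in probability. We write $(n)_t=n!/(n-t)!$.

Given a constant $\sigma>1$, put $p=\sigma^{-d}$ and choose $\tau_p$ with $F(\tau_p)=p$. By (2), $\tau_p=\Theta(p)$. A node is *cheap* if its cost is at most $\tau_p$, and a set is cheap if all its nodes are. The next lemma is standard; a general upper bound of this kind is given in [5].

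**Lemma 2** *If $\sigma>\nu$, a cheap feasible solution exists with probability $O(e^{-\gamma d})$. If $\sigma<\nu$, one exists w.o.p. In particular, $z^*=\nu^{-d+o(d)}$.*

**Proof:** The expected number of cheap solutions is $n!^{d-1}p^n$, which gives the first claim. A partial solution of size $t$ lies in a fraction $(n)_t^{1-d}$ of all solutions. Janson's inequality [7, Theorem 2.18] therefore bounds the probability of having no cheap solution by $\exp(-1/D)$, where

$$D=\sum_{t=1}^n\binom nt(n)_t^{1-d}p^{-t}.$$

Since $(n)_t\ge\nu^t$, the quantity $D$ is exponentially small when $\sigma<\nu$. ■

The last lemma uses a permutation count in the manner of Lubell [12].

**Lemma 3** *Let $s\ge m$ and $w_1,\dots,w_s>0$. There are at most $m!\,m^{s-m}$ maps $\chi:[s]\to[m]$ for which every fiber has total weight $1$.*

**Proof:** Fix $\chi$ on $\{m+1,\dots,s\}$, in one of $m^{s-m}$ ways. This prescribes the weight of each fiber of $\chi|_{[m]}$. List $1,\dots,m$ in order of increasing $\chi$, breaking ties by the natural order. As the weights are positive, there is only one way to cut this list into consecutive, possibly empty, blocks of the prescribed weights. Hence the list determines $\chi|_{[m]}$, and there are at most $m!$ lists. ■

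## 3 Main result

By Lemma 1, it suffices to bound $b_k$ from below and $\ell_k^+$ from above.

### 3.1 Lower bound for the branching relaxation

A fractional vertex of a completion polytope uses more nodes than an integral one. Lemma 3 shows that each extra node multiplies the number of possibilities by at most $m^d$, while it multiplies the probability of being cheap by $p$.

**Theorem 1** *Let $1\le k\le n$, and suppose that $\sigma>m$ and $\sigma^{n+1}>m\,n!$. There is a constant $\delta>0$ such that the following holds with probability $1-O(e^{-\gamma d})$. For every partial solution $T$ of size $k-1$ and every fractional completion $w$, the vector $\mathbf 1_T+w$ is a convex combination of feasible solutions of* (1) *and at most one further vector, whose cost is at least $\delta\tau_p$. In particular, $b_k\ge\min\{z^*,\delta\tau_p\}$.*

**Proof:** *Step 1.* A given $\mathcal N(T)$ contains $s_0$ or more cheap nodes with probability at most $(m/\sigma)^{ds_0}$, and there are at most $n^{nd}$ sets $T$. So we can fix $s_0$ such that, with probability $1-O(e^{-\gamma d})$, every $\mathcal N(T)$ contains at most $s_0$ cheap nodes.

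*Step 2.* Consider all systems of the form

$$\sum_{i\in A}w_i=1\qquad(A\in\mathcal F),\tag{5}$$

where $0\le s\le s_0$ and $\mathcal F$ is a family of subsets of $[s]$. There are finitely many of them, independently of $d$. Let $\mathcal V_s$ be the finite set of positive vectors in $\mathbb R^s$ that occur as the unique solution of such a system.

Take a vertex of the polytope of fractional completions of $T$, with support of size $s\le s_0$. Its nonzero entries form a vector in $\mathcal V_s$. These entries are at most $1$ and sum to $m$, so $s>m$ unless the vertex is integral.

For a given vector in $\mathcal V_s$, Lemma 3 leaves at most

$$(n)_{k-1}\,m!\,m^{s-m}=n!\,m^{s-m}$$

choices, in each dimension, for the indices of $T$ and of the support. Together these sets contain $n+s-m$ nodes. Thus the expected number of cheap sets $T$ paired with a nonintegral vertex that has cheap support of size at most $s_0$ is at most

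$$\sum_{m<s\le s_0}|\mathcal V_s|\left(\frac{n!}{\sigma^n}\Big(\frac m\sigma\Big)^{s-m}\right)^d=O(e^{-\gamma d}).$$

Together with Step 1, this allows us to assume that, for cheap $T$, every vertex with cheap support is integral.

*Step 3.* Polyhedral cones are closed. Hence there is $\delta\in(0,1]$ such that, whenever a system (5) has no nonnegative solution, every nonnegative vector violates one of its equations by at least $\delta$.

As long as the support of $w$ contains an integral completion, subtract the largest possible multiple of that completion. The support shrinks each time. What remains is zero, or a multiple of a fractional completion $w'$ whose support contains no integral completion. It suffices to bound the cost of $\mathbf 1_T+w'$.

If $T$ is not cheap, then $c(T)\ge\tau_p$. Suppose that $T$ is cheap. The fractional completions carried by the cheap nodes in the support of $w'$ form a face of the completion polytope. This face is empty, since any vertex of it would be integral by Step 2. So the restriction of $w'$ to its cheap nodes violates some equation by at least $\delta$. Therefore $w'$ places weight at least $\delta$ on nodes that are not cheap, and its cost is at least $\delta\tau_p$. ■

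### 3.2 Upper bound for the lifted relaxations

In this subsection $k\le n-1$, so that $m\ge2$, and $1<\sigma<m$. A partial solution of size $k-1$ then has on average

$$\Delta=pm^d$$

cheap extensions, and $\Delta$ grows exponentially in $d$. We first express the constraints (3) through operators. We then construct nonrandom operators that correct violations of these constraints, and finally transfer the corrections to the cheap nodes.

Let $X$ be the set of sequences of $k$ distinct elements of $[n]$. An ordered partial solution $S=(S_1,\dots,S_k)$ is a point of $\Omega=X^d$, with one factor for each dimension. We call the positions $i\in[k]$ *slots*. Matrices act on real functions, and $\|\cdot\|$ denotes the Euclidean or spectral norm.

For $I\subseteq[k]$, let $\pi_I$ be the stochastic matrix on $X$ that keeps the entries outside $I$ and redraws those in $I$ uniformly. It is an orthogonal projection, and $\pi_I\pi_{I'}=\pi_{I'}\pi_I=\pi_I$ for $I'\subseteq I$. Write $\pi_i=\pi_{\{i\}}$ and define

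$$Q_i=\sum_{j=1}^d\pi_i^{\otimes(j-1)}\otimes(1-\pi_i)\otimes\pi_i^{\otimes(d-j)}.$$

The summands are mutually orthogonal projections. Thus a probability distribution $f$ on $\Omega$ satisfies $Q_if=0$ exactly when, given the other slots, each index $S_i(j)$ is uniform on its $m$ available values.

An *$I$-word* is a finite, possibly empty, product of matrices $\pi_{I'}$ with $I'\subseteq I$. It is *complete* if the sets $I'$ that occur have union $I$. The following fact about products of projections is of a classical type (cf. [1]).

**Lemma 4** *There is $\lambda\in(0,1)$ such that $\|P(1-\pi_I)\|\le\lambda$ for every $I$ and every complete $I$-word $P$.*

**Proof:** Two sequences that agree outside $I$ are connected by changes of single slots in $I$. Indeed, since $k<n$, a value that is in the way can first be moved to an unused one. Hence the ranges of $\pi_{I'}$ and $\pi_{I''}$ intersect in the range of $\pi_{I'\cup I''}$.

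Let $P=\pi_{I_L}\cdots\pi_{I_1}$, and take a unit vector $f_0$ with $\pi_If_0=0$. Put $f_t=\pi_{I_t}f_{t-1}$ and $\varepsilon^2=1-\|f_L\|^2$, so that $\|f_t-f_{t-1}\|\le\varepsilon$. Let $D_t=I_1\cup\dots\cup I_t$ and $\delta_t=\|(1-\pi_{D_t})f_t\|$, with $\delta_0=0$.

If $D_t=D_{t-1}$, then $\delta_t\le\delta_{t-1}$. Otherwise, the seminorms $\|(1-\pi_{D_t})f\|$ and $\|(1-\pi_{D_{t-1}})f\|$ have the same null space on the range of $\pi_{I_t}$, whence $\delta_t\le C(\delta_{t-1}+\varepsilon)$. The second case occurs at most $k$ times. So $\|f_L\|=\delta_L\le C'\varepsilon$, which gives $\|f_L\|^2\le C'^2/(1+C'^2)$. ■

Let $\mathfrak A_I$ be the algebra spanned by the $I$-words, and set $\theta=\max\{m^k,1/\lambda\}$. A tensor product $P=P_1\otimes\dots\otimes P_d$ of $I$-words has *weight* $\vartheta_P=\theta^b$, where $b$ is the number of incomplete factors. For $K\in\mathfrak A_I^{\otimes d}$ define

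$$\|K\|_I=\inf\Big\{\sum_P|\xi_P|\,\vartheta_P\ :\ K=\sum_P\xi_PP\Big\}.$$

The product of a complete $I$-word and a complete $I'$-word is a complete $(I\cup I')$-word. It follows that

$$\|K\|\le\|K\|_I,\qquad\|KK'\|_{I\cup I'}\le\|K\|_I\|K'\|_{I'},\qquad\|Q_i\|_{\{i\}}\le(1+\theta)d.\tag{6}$$

For fixed $I$ and $J\subseteq[d]$, let $E_J$ be the tensor product with factors $1-\pi_I$ in the dimensions of $J$ and $\pi_I$ elsewhere. These are mutually orthogonal projections that sum to the identity and commute with $\mathfrak A_I^{\otimes d}$. For some constant $C_0$,

$$\|KE_J\|\le\lambda^{|J|}\|K\|_I,\qquad\|KE_J\|_I\le C_0^{|J|}\|KE_J\|.\tag{7}$$

The first bound follows from Lemma 4 and $\theta\lambda\ge1$. For the second, write $KE_J=K'\otimes\pi_I^{\otimes([d]\setminus J)}$, where $K'\in\mathfrak A_I^{\otimes J}$ and $\|K'\|=\|KE_J\|$. Expand $K'$ in tensor products of a fixed basis of $\mathfrak A_I$ consisting of words. Each coefficient is the trace of $K'$ times a tensor product of $|J|$ fixed matrices, so its absolute value is at most $C^{|J|}\|K'\|$. The number of terms and their weights are also at most $C^{|J|}$.

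Call a function of $d$ *quasi-polynomial* if it is at most $\exp(C\ln^C(2d))$ for some $C$.

**Lemma 5** *There are operators $H_{I,i}\in\mathfrak A_I^{\otimes d}$, for $i\in I\subseteq[k]$, with quasi-polynomial norms $\|H_{I,i}\|_I$, such that the operators $R_I=\sum_{i\in I}H_{I,i}Q_i$ and $R_\emptyset=0$ satisfy, for all $i\in I$,*

$$Q_i\big(R_I+R_{I\setminus i}\big)=\begin{cases}Q_i,&I=\{i\},\\0,&|I|\ge2.\end{cases}\tag{8}$$

**Proof:** We use induction on $|I|$, for all $d\ge1$ simultaneously. Take $H_{\{i\},i}=Q_i$, and now let $|I|\ge2$. For a matrix of operators, $\|\cdot\|_I$ denotes the sum of the norms of its entries.

*Step 1: An approximate inverse.* Let $A$ be the column $(Q_i)_{i\in I}$. Let $H_0$ be the row whose $i$-th entry is the sum of $H_{I',i}$ over all $I'$ with $i\in I'\subsetneq I$. Let $B$ be the square matrix with zero diagonal and entries $B_{ii'}=-Q_iH_{I\setminus i,\,i'}$ for $i'\ne i$. Then

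$$H_0A=\sum_{I'\subsetneq I}R_{I'},\qquad(BA)_i=-Q_iR_{I\setminus i}.$$

In the sum, pair each $I'$ containing $i$ with $I'\setminus i$. Only $I\setminus i$ is left unpaired, so the induction hypothesis gives $Q_iH_0A=Q_i+Q_iR_{I\setminus i}$. Hence $AH_0A=A-BA$, and therefore

$$B\text{ preserves the range of }A,\qquad AH_0=1-B\text{ on that range}.\tag{9}$$

To obtain (8), we need a row $H=(H_{I,i})_{i\in I}$ with $AHA=BA$. By (6) and induction, there is a nondecreasing quasi-polynomial $\beta=\beta(d)\ge1$ that bounds both $\|B\|_I$ and the sum of all $\|H_{I',i}\|_{I'}$ with $I'\subsetneq I$.

*Step 2: The pseudoinverse.* The Moore–Penrose inverse $A^\dagger=(A^{\mathsf T}A)^\dagger A^{\mathsf T}$ has entries in $\mathfrak A_I^{\otimes d}$, because $(A^{\mathsf T}A)^\dagger$ is a polynomial in $\sum_{i\in I}Q_i$. We claim that $\|A^\dagger\|=O(\beta)$. It suffices to bound each $\|A^\dagger E_J\|$.

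First let $J=[d]$. By (7), $\|BE_{[d]}\|\le\lambda^d\beta(d)\le\frac12$ once $d\ge d_0$. By (9), every $f$ in the range of $AE_{[d]}$ then has the preimage $H_0\sum_{t\ge0}B^tf$, of norm at most $2\beta(d)\|f\|$. The finitely many $d<d_0$ contribute a constant. Thus $\|A^\dagger E_{[d]}\|\le C\beta(d)$ for all $d\ge1$.

For general $J$, we have $\pi_i\pi_I=\pi_I$ and $(1-\pi_i)\pi_I=0$. So $AE_J$ is the operator just considered, in $|J|$ dimensions, tensored with a projection; it is zero if $J=\emptyset$. Hence $\|A^\dagger E_J\|\le C\beta(d)$, as claimed.

*Step 3: The exact correction.* Choose an integer $r\ge1$ with $C_0\lambda^r\le1/d$ and $r=O(\ln2d)$, and set

$$H=H_0(B+\dots+B^{r-1})+A^\dagger B^r.$$

On the range of $A$, (9) gives $AH=(1-B)(B+\dots+B^{r-1})+B^r=B$, as required. By (6), the first term of $H$ has $I$-norm at most $r\beta^r$. For the second term, (7) yields

$$\|A^\dagger B^r\|_I\le k\sum_{J\subseteq[d]}C_0^{|J|}\|A^\dagger\|\big(\beta\lambda^{|J|}\big)^r=k\|A^\dagger\|\beta^r(1+C_0\lambda^r)^d=O(\beta^{r+1}).$$

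Both bounds are quasi-polynomial. ■

We now bring in the costs. Put

$$\zeta(u)=p^{-1}\mathbf 1[u\text{ is cheap}],\qquad\eta(u)=\zeta(u)-1.$$

Let $\zeta_i$ and $\eta_i$ denote multiplication by $\zeta(S_i)$ and $\eta(S_i)$, and let $\zeta_I=\prod_{i\in I}\zeta_i$.

Consider matrices indexed by any set of ordered partial solutions of a common length at most $k$. A stochastic matrix is *$(I,\vartheta)$-spread* if, from every state and for every $I'\subseteq I$, it puts prescribed nodes into the slots $I'$ with probability at most $\vartheta m^{-d|I'|}$. A nonrandom operator is *$I$-tame* if it equals $\sum_P\xi_PP$, where each $P$ is $(I,\vartheta_P)$-spread and $\sum_P|\xi_P|\vartheta_P$ is quasi-polynomial.

A tensor product $P$ of $I$-words is $(I,\vartheta_P)$-spread, with $\vartheta_P$ its weight. To see this, perform each redrawing by vacating the slots concerned and refilling them one at a time. In a complete word, the final value of each slot of $I$ is chosen uniformly from at least $m$ values. Each incomplete word loses at most a factor $m^k\le\theta$. Hence $Q_i$ is $\{i\}$-tame and $H_{I,i}$ is $I$-tame.

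**Lemma 6** *Fix $L$. For $t=1,\dots,L$, let $K_t$ be $I_t$-tame, and let $\omega_t$ be a product of factors $\zeta_i$ or $\eta_i$ with $i\in I_t$, at most one for each slot. Suppose that $h\ge1$ of all these factors are of type $\eta$. Then, for every state $S$ and every nonrandom function $\phi$ with $|\phi|\le1$, w.o.p.*

$$\big|(K_1\omega_1\cdots K_L\omega_L\phi)(S)\big|\le\Delta^{-h/3}.$$

*The probability bound is uniform in $S$, in $\phi$, and in operators with a common tameness bound.*

**Proof:** Fix an even integer $q$, and suppose first that each $K_t$ is stochastic and $(I_t,\vartheta_t)$-spread. The $q$-th power of the expression is an average over $q$ independent walks from $S$, which we generate one after another. Each factor $\zeta$ or $\eta$ marks a node on one of these walks. Call a mark a *repetition* if its node was marked earlier.

Nodes marked in the same step are distinct. So a given pattern of equalities among the marks, with $\varrho$ repetitions, has probability at most $m^{-d\varrho}\prod_t\vartheta_t^q$.

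Now fix the walks and average over the costs. The result is zero if some node carries a single mark and that mark is $\eta$. Otherwise $\varrho\ge qh/2$. A node with $s$ marks contributes at most $p^{1-s}+1\le2p^{1-s}$ in absolute value, so the product is $O(p^{-\varrho})$. There are boundedly many patterns, and hence the $q$-th moment is $O\big(\Delta^{-qh/2}\prod_t\vartheta_t^q\big)$.

For tame operators, Minkowski's inequality now bounds the $L^q$ norm by $e^{o(d)}\Delta^{-h/2}$. By Markov's inequality, the failure probability is at most $e^{o(d)}\Delta^{-qh/6}$. Since $q$ is arbitrary, the lemma follows. ■

By the union bound, Lemma 6 may be applied to $e^{O(d)}$ expressions simultaneously.

**Theorem 2** *Let $1\le k\le n-1$ and $1<\sigma<m$. Then w.o.p. there is a vector $y$ that satisfies* (3) *and* (4) *and vanishes on all sets that are not cheap. In particular, $\ell_k^+\le n\tau_p$ w.o.p.*

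**Proof:** *Step 1: The iteration.* We seek a function $g$ on $\Omega$, uniformly close to $1$, whose *residuals* $r_i=Q_i\zeta_ig$ all vanish. Starting from $g=1$, repeatedly replace $g$ by

$$g'=g-\sum_IR_I\zeta_Ig.$$

Operators in $\mathfrak A_I^{\otimes d}$ commute with $\zeta_i$ for $i\notin I$. Consequently,

$$R_I\zeta_Ig=\sum_{i'\in I}H_{I,i'}\zeta_{I\setminus i'}r_{i'}.\tag{10}$$

Summing over $I$, we can write $g'=g-G\mathbf r$, where $\mathbf r=(r_i)_{i\in[k]}$ and $G$ is a linear operator.

To compute the new residual $r_i'=Q_i\zeta_ig'$, move $\zeta_i$ past $R_I$ when $i\notin I$, and write $\zeta_i=1+\eta_i$ when $i\in I$. This gives

$$r_i'=r_i-\sum_{I\ni i}Q_i(R_I+R_{I\setminus i})\zeta_Ig-\sum_{I\ni i}Q_i\eta_iR_I\zeta_Ig.$$

By (8), the first sum equals $r_i$. So (10) shows that $\mathbf r'=N\mathbf r$, where

$$(N\mathbf r)_i=-\sum_{I\ni i}\ \sum_{i'\in I}Q_i\eta_i\,H_{I,i'}\zeta_{I\setminus i'}\,r_{i'}.$$

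Every term of $N$ contains a factor $\eta$. So does the initial residual $r_i^0=Q_i\eta_i1$, where we used $Q_i1=0$.

*Step 2: Convergence.* Apply Lemma 6 with $\phi$ the indicator of a state. For fixed $t$, it shows that w.o.p. all entries of $N^t$ are $O(\Delta^{-t/3})$. Since $|\Omega|\le n^{kd}$, we can fix $t_0$ such that w.o.p.

$$\|N^{t_0}\|_{\infty\to\infty}\le m^{-(k+1)d}.$$

For $0\le t<t_0$, Lemma 6 also shows that w.o.p. both $N^t\mathbf r^0$ and $GN^t\mathbf r^0$ are uniformly $O(\Delta^{-1/3})$. Deterministically, $\|G\|_{\infty\to\infty}\le e^{o(d)}p^{-k}\le m^{kd}$ for large $d$. It follows that the iteration converges to

$$g=1-\sum_{t\ge0}GN^t\mathbf r^0,\qquad\|g-1\|_\infty=o(1),$$

and that the residuals of $g$ vanish. Thus $Q_i\zeta_{[k]}g=\zeta_{[k]\setminus i}Q_i\zeta_ig=0$ for all $i$. Averaging $g$ over permutations of the slots preserves these equations and the bound on $g-1$, so we may take $g$ symmetric.

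*Step 3: The linear constraints.* By Chernoff's bound, w.o.p. and uniformly over partial solutions with $|T|\le k-1$,

$$\mathcal N(T)\text{ contains }(1+o(1))\,p\,(n-|T|)^d\text{ cheap nodes}.\tag{11}$$

Let $S$ be random on $\Omega$, with probabilities proportional to $\zeta_{[k]}g$. Condition on $S_1,\dots,S_t$, where $t<k$, and let $a$ be a value that these nodes do not use in dimension $j$. By symmetry, the conditional probability $\varphi$ of $S_i(j)=a$ is the same for all $i>t$. The equation $Q_k\zeta_{[k]}g=0$ gives $m\varphi=1-(k-1-t)\varphi$, so $\varphi=1/(n-t)$.

For a partial solution $T=\{u_1,\dots,u_t\}$ with $t\le k$, define

$$y_T=(n)_t\,\mathsf P[S_1=u_1,\dots,S_t=u_t].$$

The identity $\varphi=1/(n-t)$ is exactly (3) for unused values $a$, and for used values (3) is automatic. By (11) and $g=1+o(1)$, we have, uniformly in $T$,

$$y_T=(1+o(1))\,(n)_t^{1-d}\prod_{u\in T}\zeta(u).\tag{12}$$

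*Step 4: The semidefinite constraints.* Fix a partial solution $T$ with $|T|\le k-2$, and put $\mu=n-|T|-1\ge m\ge2$. All matrices in this step are indexed by $\mathcal N(T)$. Let $W$ be the stochastic matrix that moves to a uniformly chosen node differing from the current one in every index. It is the $d$-th tensor power of a symmetric matrix with eigenvalues $1$ and $-1/\mu$. Hence

$$W=\Pi_0-\mu^{-1}\Pi_1+V,\qquad\|V\|\le\mu^{-2}.$$

Here $\Pi_0$ projects onto the constants, and $\Pi_1$ projects onto the span of the functions $\mathbf 1[u(j)=a]-\mathbf 1[u(j)=a']$, with $a,a'$ unused by $T$ in dimension $j$. We have $\Pi_1=\sum_j(\Pi^{(j)}-\Pi_0)$, where $\Pi^{(j)}$ redraws all indices except the $j$-th. The entries of $W$, $\Pi_0$ and $\Pi^{(j)}$ are at most $nm^{-d}$, so $V$ is tame with respect to its single slot.

Let $Z$ be multiplication by $\zeta^{1/2}$. Apply Lemma 6 to the entries of the $t$-th powers of $V\eta V$ and $V\eta V\zeta$. W.o.p., simultaneously for all $T$, both matrices have spectral radius at most $n^{d/t}\Delta^{-1/3}$, which is $o(1)$ for a large fixed $t$. The symmetric matrices $V\eta V$ and $ZV\eta VZ$ therefore have norm $o(1)$. Since $(ZVZ)^2=ZV^2Z+ZV\eta VZ$ and $\|ZV^2Z\|=\|V\zeta V\|=\|V^2+V\eta V\|$, we obtain

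$$\|ZVZ\|\le\mu^{-2}+o(1).\tag{13}$$

If $T$ is not cheap, then $Y_T=0$. Otherwise (12) gives, for every vector $f$,

$$\frac{\langle f,Y_Tf\rangle}{y_T(\mu+1)^{1-d}}=\|Zf\|^2+\mu\langle\zeta f,W\zeta f\rangle+o\big(\|Zf\|^2\big).\tag{14}$$

The error estimate uses $2|f(u)f(v)|\le f(u)^2+f(v)^2$ and $\sum_vW(u,v)\zeta(v)=1+o(1)$, which follows from (11).

By (3), $Y_T$ maps each function $\mathbf 1[u(j)=a]$, with $a$ unused, to the same vector $(y_{T\cup\{u\}})_u$. So $Y_T$ annihilates the range of $\Pi_1$. We may therefore change $f$ by an element of that range so as to minimize $\|Zf\|$, after which $\Pi_1\zeta f=0$. By (13) and $\Pi_0\succeq0$, the right-hand side of (14) is then at least

$$\big(1-\mu^{-1}-o(1)\big)\|Zf\|^2\ge0.$$

This proves (4). Finally, $\sum_uy_{\{u\}}=n$ and only cheap nodes have positive weight, so the objective value is at most $n\tau_p$. ■

The two bounds combine as follows.

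**Theorem 3 (Critical Order of the Relaxations)** *Fix $n\ge3$ and let $d\to\infty$. Let the costs of the MAP* (1) *be iid and nonnegative, with a continuous c.d.f. satisfying* (2)*. Put $\nu=n!^{1/n}$ and $k_n=n+1-\lfloor\nu\rfloor$.*

*(i) If $1\le k<k_n$, then each of $b_k$, $\ell_k$ and $\ell_k^+$ equals $(n-k+1)^{-d+o(d)}$, whereas $z^*=\nu^{-d+o(d)}$ and $\nu<n-k+1$.*

*(ii) If $k_n\le k\le n$, then with probability $1-O(e^{-\gamma d})$ one has $b_k=\ell_k=\ell_k^+=z^*$, and the node variables of every optimal solution of these relaxations form the incidence vector of the optimal assignment.*

**Proof:** In case (i), $m>\nu$ and $k\le n-1$. Every $\sigma>m$ satisfies the hypotheses of Theorem 1. That theorem and Lemma 2 give $b_k\ge\delta\tau_p$ with probability tending to $1$. For every $\sigma\in(1,m)$, Theorem 2 gives $\ell_k^+\le n\tau_p$ w.o.p. Let $\sigma$ approach $m$ from both sides and apply Lemma 1.

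For (ii), note that $\nu$ is not an integer, because the exponent of $2$ in $n!$ lies strictly between $0$ and $n$. Hence $m<\nu$, and $\nu^{n+1}>m\,n!$. We can therefore choose $\sigma<\nu$ satisfying the hypotheses of Theorem 1. Lemma 2, applied with a parameter in $(\sigma,\nu)$, shows that $z^*<\delta\tau_p$ w.o.p. By Theorem 1, every vector $\mathbf 1_T+w$ then costs at least $z^*$, with equality only if it is a convex combination of optimal assignments. The optimal assignment is almost surely unique, since $F$ is continuous. Lemma 1 completes the proof. ■

## 4 Expected values and the size of the critical order

The same transition occurs for expected values, the quantities studied in [10].

**Corollary 1** *In the setting of Theorem 3, suppose also that the costs have a finite mean. Then $\mathsf Ez^*=\nu^{-d+o(d)}$. For $k<k_n$, each of $\mathsf Eb_k$, $\mathsf E\ell_k$ and $\mathsf E\ell_k^+$ equals $(n-k+1)^{-d+o(d)}$. For $k_n\le k\le n$, each equals $(1-O(e^{-\gamma d}))\,\mathsf Ez^*$.*

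**Proof:** For $d\ge3$, cyclic shifts of the diagonal provide four feasible solutions that pairwise share no node. Their costs are independent, and their product is at least $(z^*)^4$. Hence $\mathsf E(z^*)^4\le(n\,\mathsf Ec_u)^4$.

By the Cauchy–Schwarz inequality, the exceptional events in Theorem 2 and in the second claim of Lemma 2 contribute $O(e^{-Cd})$ to $\mathsf E(z^*)^2$, for every $C$. Since $\ell_k^+\le z^*$, it follows that

$$\mathsf E(z^*)^2\le\nu^{-2d+o(d)},\qquad\mathsf E(\ell_k^+)^2\le m^{-2d+o(d)}\quad(k<k_n).$$

The matching lower bounds on the means follow from Theorem 3(i) and nonnegativity. For $k\ge k_n$, Theorem 3(ii) gives

$$\mathsf E(z^*-b_k)\le\big(\mathsf E(z^*)^2\big)^{1/2}\,\mathsf P[b_k\ne z^*]^{1/2}\le e^{-\gamma d/2+o(d)}\,\mathsf Ez^*.\qquad■$$

Table 1 lists the critical order for several sizes.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|---|
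| $\nu$ | 1.817 | 2.213 | 2.605 | 2.994 | 3.380 | 3.764 | 4.147 | 4.529 | 8.304 |
| $k_n$ | 3 | 3 | 4 | 5 | 5 | 6 | 6 | 7 | 13 |

Table 1: The smallest order at which the relaxations are exact with high probability as $d\to\infty$.

For example, when $n=10$, branching on six levels and solving linear programs finds and certifies the optimum with high probability. Five rounds of the Sherali–Adams procedure, even with the constraints (4), miss it by a factor of about $1.104^d$ on the exponential scale. For $n=6$ the relaxation of order $4$ fails only because $3^6=729$ exceeds $6!=720$, so its gap grows at a very small exponential rate.

## Conclusions

For the random MAP with fixed $n\ge3$, a growing number of dimensions, and continuous costs satisfying (2), the Sherali–Adams hierarchy becomes exact precisely at order $n+1-\lfloor n!^{1/n}\rfloor$. Below that order, the exponential rate of its value is set by the number of ways to extend a partial solution of size $k-1$. Branching on the index tree attains the same threshold and rate, and the semidefinite constraints (4) improve neither. The proofs do not cover fixed $d$ with $n\to\infty$, or the larger moment matrices of the full Lasserre hierarchy.

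## References

[1] Amemiya, I., and T. Ando (1965) Convergence of random products of contractions in Hilbert space, *Acta Scientiarum Mathematicarum (Szeged),* 26, 239–244.

[2] Chan, Y. H., and L. C. Lau (2012) On linear and semidefinite programming relaxations for hypergraph matching, *Mathematical Programming,* 135, 123–148.

[3] de Rezende, S. F., Potechin, A., and K. Risse (2024) Clique is hard on average for Sherali–Adams with bounded coefficients, arXiv:2404.16722.

[4] Feige, U., and R. Krauthgamer (2003) The probable value of the Lovász–Schrijver relaxations for maximum independent set, *SIAM Journal on Computing,* 32, 345–370.

[5] Frankston, K., Kahn, J., Narayanan, B., and J. Park (2021) Thresholds versus fractional expectation-thresholds, *Annals of Mathematics,* 194, 475–495.

[6] Frieze, A., and G. B. Sorkin (2015) Efficient algorithms for three-dimensional axial and planar random assignment problems, *Random Structures and Algorithms,* 46, 160–196.

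[7] Janson, S., Łuczak, T., and A. Ruciński (2000) *Random Graphs,* Wiley, New York.

[8] Joos, F., and Z. Smith (2026) Fractional clique decompositions in random hypergraphs, arXiv:2609.29943.

[9] Kothari, P. K., Mori, R., O'Donnell, R., and D. Witmer (2017) Sum of squares lower bounds for refuting any CSP, *Proceedings of STOC 2017,* 132–145.

[10] Krokhmal, P. A., Grundel, D. A., and P. M. Pardalos (2007) Asymptotic behavior of the expected optimal value of the multidimensional assignment problem, *Mathematical Programming,* 109, 525–551.

[11] Lovász, L., and A. Schrijver (1991) Cones of matrices and set-functions and 0–1 optimization, *SIAM Journal on Optimization,* 1, 166–190.

[12] Lubell, D. (1966) A short proof of Sperner's lemma, *Journal of Combinatorial Theory,* 1, 299.

[13] Martin, O. C., Mézard, M., and O. Rivoire (2005) Random multi-index matching problems, arXiv:cond-mat/0507180.

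[14] Mori, R., and D. Witmer (2016) Lower bounds for CSP refutation by SDP hierarchies, arXiv:1610.03029.

[15] Pierskalla, W. (1968) The multidimensional assignment problem, *Operations Research,* 16, 422–431.

[16] Sherali, H. D., and W. P. Adams (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics,* 3, 411–430.

[17] Tran, T. (2026) The threshold for fractional clique decompositions of random hypergraphs, via matrix scaling, arXiv:2610.00924.
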